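# The Limits of Backward Recursion and Rollout in Dynamic Assortment Optimization with Reusable Products

Claude

*Autonomous unpublished manuscript*

Rusmevichientong, Sumida and Topaloglu (2020) obtain half of the optimal expected revenue in dynamic assortment problems with reusable products by a two-step method. A backward pass over the time periods produces a policy that ignores inventory levels, and one step of rollout makes the policy respond to them. We determine what this method can guarantee when the backward pass is designed in the best possible way. With large inventories, the answer is $\alpha^*\approx 0.5536$, the root of $\alpha\,(1-\ln(1-\alpha))=1$.

Consider any deterministic rule, of unlimited computational power, that builds an inventory-agnostic decision for each period without using the data of earlier periods. For every $C$, we construct an instance with $C$ units of one product on which both the resulting policy and its rollout earn at most a fraction $\alpha^*+18/C$ of the optimum. Conversely, we give a new backward recursion that guarantees a fraction $\alpha_C\ge\alpha^*-1/(2C)$ with $C$ units per product, under substitutable choice and arbitrary usage durations. Among such rules that return static policies, $\alpha_C$ is exactly optimal for every $C$. It equals $1/2$ for $C\le2$ and exceeds $1/2$ for $C\ge3$. For the original recursion, no fixed number of rollout steps improves the worst case of $1/2$, however large the inventories. These limits do not apply to policies obtained from a linear program over the whole horizon.

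*Key words:* dynamic assortment optimization, reusable products, rollout, tight performance guarantees

## 1. Introduction

A firm that rents out products must weigh the revenue from the current customer against the revenue that the rented unit could earn later. The dynamic program that resolves this tradeoff is too large to solve. A natural substitute keeps its order of computation, moving from the last period to the first, but stores only simple coefficients in place of the value functions. Decisions computed in this way share a useful property with the optimal ones: they do not depend on when the selling season began. One table of decisions serves every launch date, and revising the forecast for an early period leaves the later decisions unchanged.

Rusmevichientong, Sumida and Topaloglu (2020), henceforth RST, show that such a recursion can carry a performance guarantee. It yields a static policy and a greedy policy with respect to linear value function approximations, each of which earns half of the optimal expected revenue. Neither policy distinguishes one remaining unit from many, so RST apply rollout to the static policy. Rollout helps noticeably in their experiments, and they close by asking for stronger guarantees for it under arbitrary usage durations.

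In this paper, we ask how far the method can be pushed. We allow any deterministic backward pass that produces an inventory-agnostic policy, and we allow one step of exact rollout on the result. The guarantee of one half can be improved, but only to about $0.5536$.

**Main Contributions:** In Section 3, we show that every such backward pass, with or without rollout, earns at most $\alpha^*+18/C$ of the optimum on some instance with $C$ units of one product. Rollout sees the inventory level and evaluates its base policy exactly, so one might expect it to repair a poor base policy. We cancel its benefit by inserting a few customers whose payments are negligible but who distort the marginal values that rollout uses.

In Section 4, we give a backward recursion that attains this limit as inventories grow. It works under the assumptions of RST, including arbitrary usage durations, and it solves one static assortment problem per period. Its guarantee holds from every starting period. We also show that its constant $\alpha_C$ is the best possible, at every inventory level $C$, for a deterministic backward pass that returns a static policy. Thus the recursion of RST has the optimal guarantee in this class for $C\le2$, while a guarantee above one half is available for every $C\ge3$.

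In Section 5, we show that the policies of RST stay at one half under any fixed number of rollout steps. Their closing question therefore has a negative answer for their own static policy and a positive answer for ours. We also show that, without rollout, the limit $\alpha^*$ applies to inventory-agnostic policies however they are computed, provided that the guarantee is required from every starting period. This last result allows independent randomization in each period.

**Literature Review:** The closest work is RST, whose model we use. Ma et al. (2020), Baek and Ma (2022) and Jiang (2023) develop related recursions for networks of resources and for correlated arrivals. We are not aware of an earlier result that determines the best guarantee of this kind of recursion, or that limits rollout on all of them.

A second stream of work first solves a linear program for a given starting period. Under infinite usage durations, RST use one to obtain a near-optimal variant of rollout. Ma et al. (2021) and Fadin and Topaloglu (2026) study static policies built from such programs, and Jiang et al. (2022) find the tight ratios relative to the linear program. For reusable products, Feng et al. (2024) obtain $1-O(\sqrt{\log C/C})$. Aminian et al. (2026) obtain $1-O(1/\sqrt C)$ under stationary Poisson arrivals and report an extension to nonstationary ones. With large inventories, these ratios exceed ours. The role of our recursion is to show that our impossibility result is exact, and that result shows that the gap between the two methods cannot be closed.

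Read in reverse time, our problem resembles online allocation with free disposal, where Feldman et al. (2009) obtain $1-1/e$ with large capacities. There, the algorithm discards its least valuable assignments. Here, a stockout removes the latest customers, whatever their value. The slowly rising prices in our examples, and the integration that analyzes them, come from one-way trading (El-Yaniv et al. 2001; see also Ball and Queyranne 2009). Placing one valuable customer after many ordinary ones is a standard device from prophet inequalities. Bertazzi (2012) studies worst-case ratios of rollout for specific combinatorial heuristics.

**Organization:** Section 2 gives the model and defines backward rules. Section 3 proves the impossibility result, and Section 4 gives the matching recursion. Section 5 contains extensions, and Section 6 concludes.

## 2. Problem Formulation

**Problem Data:** The products are indexed by $\mathcal N$ and the periods by $1,\dots,T$. Product $i$ has $C_i\ge1$ units. In period $t$, the firm offers an assortment $S$ from a family $\mathcal F$, and the customer chooses $i\in S$ with probability $\phi_i^t(S)$. If no unit of $i$ is on hand, she leaves. Otherwise, she pays $r_i^t\ge0$ and keeps a unit for a random duration $D_i\in\{1,2,\dots\}\cup\{\infty\}$, paying $\pi_i^u\ge0$ in each period $u$ of use. Durations are independent and are revealed only through returns.

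Let $\bar F_i(\ell)=\Pr\{D_i>\ell\}$. A unit rented in period $t$ is still out at the start of period $u>t$ with probability $\bar F_i(u-t)$. The expected revenue from this rental is

$$w_i^t=r_i^t+\sum_{u=t}^T\bar F_i(u-t)\,\pi_i^u .$$

We write $\mathsf{OPT}^\sigma$ for the optimal expected revenue over periods $\sigma,\dots,T$, starting with all units on hand, and $\mathsf{OPT}=\mathsf{OPT}^1$. As in RST, we assume the following throughout.

**Assumption 2.1 (Substitutability and Feasibility)** *If $i\in S\subseteq S'$, then $\phi_i^t(S)\ge\phi_i^t(S')$. The family $\mathcal F$ is closed under taking subsets.*

**Policies and Backward Rules:** A policy is *inventory-agnostic* if its offer in each period is a deterministic function of the set of products on hand. It is *static* if the offer depends only on the period. The greedy policy with respect to any linear value function approximation, with fixed tie-breaking, is inventory-agnostic.

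The *rollout* of a base policy chooses, in each state, an offer that maximizes the immediate expected revenue plus the exact expected revenue of the base policy from the next state. It earns at least as much as the base policy from every state (Bertsekas and Tsitsiklis 1996, Section 6.1.3). Our results hold however it breaks ties.

**Definition 2.2 (Backward Rule)** *A backward rule assigns an inventory-agnostic policy to every instance, in such a way that two instances that differ only in the fees and choice probabilities of periods before $t$ receive the same decision rule for period $t$.*

A backward rule may use $T$, the inventories, the duration distributions and all data of periods $t,\dots,T$, with no limit on computation. The greedy policy in Section 3 of RST and the static policy in their Section 4.1 both come from backward rules.

**The Constants:** Let $\alpha^*\approx0.5536$ be the unique root in $(0,1)$ of

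$$\alpha\,\big(1-\ln(1-\alpha)\big)=1,\qquad\text{or equivalently,}\qquad(1-\alpha)\,e^{(1-\alpha)/\alpha}=1. \tag{1}$$

For an integer $C\ge1$, define

$$H_C(\alpha)=\max_{m\in\{0,\dots,C-1\}}\ \frac{1-\alpha}{\alpha}\Big(1-\frac mC\Big)\Big(1+\frac1{\alpha C}\Big)^m. \tag{2}$$

On $(0,1)$, this function is continuous and strictly decreasing from $\infty$ to $0$. Let $\alpha_C$ solve $H_C(\alpha_C)=1$.

| $C$ | 1 | 2 | 3 | 4 | 5 | 10 | 100 |
|---|---|---|---|---|---|---|---|
| $\alpha_C$ | 0.500 | 0.500 | 0.522 | 0.525 | 0.532 | 0.542 | 0.552 |

**Lemma 2.3 (Properties of the Constants)** *The maximum in (2) is attained at $m=\lfloor(1-\alpha)C\rfloor$. We have $\alpha_1=\alpha_2=\frac12$, $\alpha_C>\frac12$ for $C\ge3$, and $\alpha^*-\frac1{2C}\le\alpha_C\le\alpha^*$.*

*Proof:* Put $\gamma=\alpha C$ and $\psi(m)=(C-m)(1+1/\gamma)^m$, so that the expression in (2) is $(1-\alpha)\psi(m)/\gamma$. The function $\psi$ is log-concave for real $m<C$ and takes equal values at $C-\gamma-1$ and $C-\gamma$. It is at least this common value between the two points and at most this value elsewhere. This proves the first claim and gives $H_C(\alpha)\ge(1-\alpha)(1+1/\gamma)^{C-\gamma}$.

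Using $\frac1{\gamma+1/2}\le\ln(1+\frac1\gamma)\le\frac1\gamma$, we obtain

$$(1-\alpha)\exp\Big(\frac{1-\alpha}{\alpha+1/(2C)}\Big)\ \le\ H_C(\alpha)\ \le\ \frac{1-\alpha}\alpha\max_{x}\,(1-x)\,e^{x/\alpha}=(1-\alpha)\,e^{(1-\alpha)/\alpha}.$$

By (1), the left side is at least one at $\alpha=\alpha^*-\frac1{2C}$, and the right side equals one at $\alpha=\alpha^*$. Finally, at $\alpha=\frac12$, the terms for $m=0$ and $m=1$ in (2) are $1$ and $1+(C-2)/C^2$. ■

## 3. A Limit on All Backward Rules

The next theorem is our main result.

**Theorem 3.1 (Limit on Backward Rules and Rollout)** *Fix a backward rule, an inventory level $C$ and a horizon $T\ge9C^2$. There is an instance with $C$ units of one product, deterministic demand and infinite usage durations on which the policy given by the rule and its rollout each earn at most $\big(\alpha^*+\frac{18}C\big)\mathsf{OPT}$, where $\mathsf{OPT}>0$.*

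We need two lemmas. The first controls the behavior of rollout, and the second is the source of the constant $\alpha^*$.

### 3.1 Rollout on a List of Fees

A *list* is a finite sequence of positive fees. It describes an instance with one product, $\mathcal F=\{\varnothing,\{1\}\}$, infinite durations and no per-period fees. The entries occupy the last periods of the horizon. In each of these periods, the customer buys at the listed fee whenever the product is offered and in stock. Earlier periods have no demand.

We call an entry *marked* if the base policy offers the product in that period when it is in stock. By Definition 2.2, putting new entries in front of a list does not change the marks of the old ones.

With $q$ units, the base policy collects the next $q$ marked fees, or all of them if fewer remain. Therefore rollout, holding $q\ge1$ units, compares the current fee with a threshold equal to the $q$-th marked fee after the current entry. The threshold is zero if there is no such fee. Rollout sells if the current fee is above the threshold and refuses if it is below.

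**Lemma 3.2 (Neutralizing Rollout)**

*(a) Suppose that rollout reaches an entry with $q\ge1$ units and that at least $q$ marked entries remain, counting the current one. Let their fees be $v_1,v_2,\dots$ in order, with $v_{q+1}=0$ if there are exactly $q$. Suppose that all remaining entries before the $q$-th mark have fees below $v_q$, and that $v_{q+1}<\min\{v_1,\dots,v_q\}$. Then rollout sells exactly at the first $q$ marks.*

*(b) Suppose that a list has $k\le C$ marks and we put $C-k$ new entries in front of it. Then rollout sells at every new entry, however these entries are marked.*

*Proof:* For (a), the threshold is $v_q$ at an unmarked entry, so rollout refuses. It is $v_{q+1}$ at a marked entry, so rollout sells. In either case, the number of units stays equal to the number of marks left up to and including the original $q$-th mark. The same two thresholds thus apply until the stock is exhausted.

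For (b), suppose that rollout has sold at the first $j-1$ new entries. At the $j$-th, it holds $C-j+1$ units, and at most $(C-k-j)+k=C-j$ marks follow. The threshold is zero, so it sells again. ■

**Lemma 3.3 (Inventory Needed to Follow Rising Fees)** *Let $\alpha\in(0,1]$, $\epsilon>0$ and $P\in(0,8]$. Give finitely many points $p_j\in(0,P]$ weights $x_j\ge0$ with $\sum_jx_j\le1+\epsilon$, and let $W(p)=\sum_{j:\,p_j\le p}x_jp_j$. Suppose that*

$$W(p)\ge\alpha(1+p)-1-\epsilon\qquad\text{for all }p\in(0,P), \tag{3}$$

*and that either $P=8$ or*

$$W(P)\ge\alpha(1+P)-\epsilon. \tag{4}$$

*Then $\alpha\le\alpha^*+\epsilon$.*

*Proof:* Suppose that $\alpha>\alpha^*+\epsilon$. Put $\beta=1-\alpha+\epsilon$, so that $0<\beta<1-\alpha^*<\alpha$. Let $M=\sum_jx_j$. Checking the contribution of each point separately gives

$$M=\frac{W(P)}P+\int_0^P\frac{W(p)}{p^2}\,dp .$$

Inequality (3) says that $W(p)\ge\alpha p-\beta$. Set $b=1$ if (4) holds and $b=0$ otherwise. Since $W$ is nondecreasing, $W(P)\ge\alpha P-\beta+b$ in both cases. If $\alpha P\ge\beta$, then

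$$M\ \ge\ \alpha+\frac{b-\beta}P+\int_{\beta/\alpha}^P\frac{\alpha p-\beta}{p^2}\,dp\ =\ \frac bP+\alpha\ln\frac{\alpha P}\beta. \tag{5}$$

If $P=8$, then (5) gives $M>\alpha\ln8>2\alpha>1+\epsilon$, a contradiction. Hence (4) holds and $b=1$.

We claim that $M\ge\alpha(1-\ln\beta)$. If $\alpha P\ge\beta$, the claim follows from (5) and $\ln(\alpha P)\ge1-1/(\alpha P)$. If $\alpha P<\beta$, then

$$M\ge\frac{W(P)}P\ge\alpha+\frac{1-\beta}P>\frac\alpha\beta\ge\alpha(1-\ln\beta).$$

By the claim and (1), $M>(\alpha^*+\epsilon)(1-\ln(1-\alpha^*))=1+\epsilon/\alpha^*$, again a contradiction. ■

### 3.2 Construction of the Instance

We build a list from back to front. Its last entry has a large fee, and the entries put in front of it have slowly rising fees. The rule cannot know when we will stop, so it must keep marking entries. Eventually, the marked entries use up the inventory and the last customer is lost.

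Rollout could gain in two ways. Before that point, it could sell the spare units at high fees, which we prevent by sending cheap customers first. After that point, it could replace the low marked fees by high ones, which we prevent by inserting one marked entry with a still higher fee.

**Proof of Theorem 3.1:** It suffices to bound rollout. The claim is trivial for $C\le40$, so let $C>40$. Put $p_j=j/C^2$. Consider the finitely many nonempty lists of length at most $T$ with fees in $\{p_1,\dots,p_{8C^2}\}\cup\{C\}$. Let $\alpha$ be the smallest ratio between the revenue of rollout and $\mathsf{OPT}$ on these lists. We may assume that $\alpha>\frac12$. Every list below has length at most $8C^2+2C\le T$.

*Step 1: Padding.* Start with the list $L_0=(C)$. If its entry were unmarked, we could put $C$ entries of fee $1/C$ in front. By Lemma 3.2(b), rollout would earn $1$, while $\mathsf{OPT}\ge C$. So this entry is marked.

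Now take any extension of $L_0$ whose other fees are at most $8$ and which has $k\le C$ marks. We *pad* it by putting $C-k$ entries of fee $1/C$ in front. By Lemma 3.2(b), rollout reaches the original list with $k$ units. Lemma 3.2(a) then applies with $v_k=C$ and $v_{k+1}=0$. Thus, on the padded list,

$$\text{revenue of rollout}\ \le\ 1+\text{sum of the marked fees of the original list}. \tag{6}$$

Padding does not decrease $\mathsf{OPT}$.

*Step 2: The ramp and the barrier.* For $j=1,2,\dots$, form $L_j$ by putting an entry of fee $p_j$ in front of $L_{j-1}$. We call these *ramp entries*.

There is one exception. Immediately after a ramp entry is marked for the first time, we keep putting entries of fee $8$ in front until one of them is marked, and we include them in the current list $L_j$. We call this marked entry the *barrier*. It appears within $C-1$ attempts. Otherwise, (6) would give a list on which rollout earns at most $C+9$ while $\mathsf{OPT}\ge9C-8$, contradicting $\alpha>\frac12$.

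We stop when $C$ ramp entries have been marked, and let $P$ be the fee of the last one added. If this has not happened by $j=8C^2-1$, we stop there and set $P=8$. Let $x_j=1/C$ for a marked ramp entry and $x_j=0$ for an unmarked one. Define $W$ as in Lemma 3.3. We have $\sum_jx_j\le1$.

On $L_j$, the firm can sell at the last entry and at the $C-1$ highest ramp entries. Therefore

$$\mathsf{OPT}\ \ge\ C+(C-1)\Big(p-\frac1C\Big)\ \ge\ C(1+p)-9\qquad\text{for all }p\in[0,p_{j+1}]. \tag{7}$$

If there are fewer than $C-1$ ramp entries, then $p\le1/C$, and (7) follows from $\mathsf{OPT}\ge C$.

*Step 3: Before the stop.* Fix $p\in(0,P)$ and choose $j$ with $p_j\le p<p_{j+1}$. The list $L_j$ has at most $C-1$ marked ramp entries, whose fees add up to $C\,W(p)$. If it has at most $C-2$ of them, then it has at most $C$ marks in total. By (6), rollout earns at most $C\,W(p)+C+9$ on the padded list.

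Suppose instead that it has exactly $C-1$. In order of time, the marks are $C-2$ ramp entries, the barrier, the lowest marked ramp entry and the last entry. We do not pad, and we consider the first entry of $L_j$.

- If it is marked, its threshold is $C$, so rollout refuses. By Lemma 3.2(a), rollout then sells at the remaining $C$ marks.
- If it is unmarked, its threshold is the lowest marked ramp fee, so rollout sells. By Lemma 3.2(a), it then sells at the next $C-1$ marks, ending at the barrier.

In both cases, its revenue is again at most $C\,W(p)+C+9$. Comparing with (7) gives $C\,W(p)+C+9\ge\alpha\,(C(1+p)-9)$. Hence (3) holds with $\epsilon=18/C$.

*Step 4: At the stop.* Suppose that $C$ ramp entries have been marked. In order of time, the marks are $C-1$ ramp entries, the barrier, the lowest marked ramp entry and the last entry. Every entry before the barrier has a fee below $8$, and the lowest marked ramp fee is below each of the first $C$ marked fees.

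By Lemma 3.2(a), rollout sells at the first $C$ marks and runs out at the barrier. It earns at most $C\,W(P)+8$. Comparing with (7) gives (4) with $\epsilon=18/C$. Lemma 3.3 now yields $\alpha\le\alpha^*+18/C$. ■

These instances have no demand before their last $9C^2$ periods, and $T$ can be arbitrarily large. Consequently, recomputing the policy at a fixed number of equally spaced dates, as in the experiments of RST, does not escape the bound.

## 4. A Backward Recursion That Attains the Limit

The instances in Section 3 involve no choice among products, no randomness and no returns. We now show that, with large inventories, these features do not lower the limit.

### 4.1 Specification of the Recursion

Fix a product and omit its index for the moment. Let $\alpha=\alpha_C$ and $m=\lfloor(1-\alpha)C\rfloor$. Define

$$g_j=\frac{1-\alpha}{\alpha C}\Big(1+\frac1{\alpha C}\Big)^{\min\{j,m\}}\quad(j\ge0),\qquad\delta_0=g_0,\qquad\delta_j=g_j-g_{j-1}\quad(j\ge1).$$

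We will use the identities

$$\alpha C\,\delta_j=g_{j-1}\ \ (1\le j\le m),\qquad\alpha(1+Cg_j)=1+\sum_{\ell=0}^{j-1}g_\ell\ \ (0\le j\le m),\qquad(C-m)\,g_m=1. \tag{8}$$

The first is immediate, and the second follows from it by induction. The third restates $H_C(\alpha_C)=1$, by Lemma 2.3. We write $g_{i,j}$ and $\delta_{i,j}$ for the constants of product $i$.

The recursion computes a charge $\lambda_i^t$ for having a unit of product $i$ out at the start of period $t$. For $t=T,T-1,\dots,1$, it performs two steps.

- **Assortment:** Set $\Delta_i^t=w_i^t-\sum_{u>t}\bar F_i(u-t)\,\lambda_i^u$. With a fixed tie-breaking rule, choose

$$\hat A^t\in\arg\max_{S\in\mathcal F}\sum_{i\in\mathcal N}\phi_i^t(S)\,\Delta_i^t,\qquad\text{and set}\qquad s_i^t=\phi_i^t(\hat A^t)\,\Delta_i^t. \tag{9}$$

- **Charges:** For $\tau>t$, set $\theta_i^{t,\tau}=\phi_i^t(\hat A^t)\,\bar F_i(\tau-t)$. Let $K_i^{t,\tau}$ be a sum of independent Bernoulli variables with means $\theta_i^{u,\tau}$ for $t<u<\tau$. Set

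$$\lambda_i^t=\delta_{i,0}\,s_i^t+\sum_{\tau>t}s_i^\tau\,\theta_i^{t,\tau}\ \mathbb E\big\{\delta_{i,\,1+K_i^{t,\tau}}\big\}. \tag{10}$$

Our static policy offers $\hat A^t$ in period $t$. This construction is a backward rule.

We call $s_i^t$ the *surplus* of product $i$ in period $t$. In this notation, the recursion of RST sets $\lambda_i^t=s_i^t/C_i$, so each unit of surplus is protected by a constant charge. In (10), the total charge protecting a unit of surplus is $g_{i,j}$ once $j$ earlier requests threaten it. The charge starts low, grows geometrically and then freezes. The last identity in (8) ensures that if the surplus is lost to a stockout, the frozen charges replace it.

Since $\delta_{i,j}=0$ for $j\ge C_i$, we need only the first $C_i$ probabilities of $K_i^{t,\tau}$. They can be updated in $O(C_i)$ operations when $t$ decreases by one. The recursion thus takes $T$ static assortment problems, $T$ evaluations of the choice probabilities and $O(T^2\sum_iC_i)$ further operations.

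### 4.2 Performance Guarantee

**Theorem 4.1 (Performance of the Static Policy)** *Under Assumption 2.1 and arbitrary usage duration distributions, the static policy defined by (9) and (10) earns at least $(\min_i\alpha_{C_i})\,\mathsf{OPT}^\sigma$ when started in any period $\sigma$ with all units on hand. The same holds for its rollout.*

Fix $\sigma$. Under a given policy, let $Q_i^t$ be the number of units of product $i$ that are out at the start of period $t$. Let $Y_i^t$ indicate that a rental of product $i$ begins in period $t$. The next lemma adapts the upper bound argument in Lemmas 3.3 and B.1 of RST to our charges.

**Lemma 4.2 (Revenue Decomposition)** *We have $s_i^t\ge0$ and $\lambda_i^t\ge0$. The expected revenue of any policy equals*

$$\sum_{i\in\mathcal N}\sum_{t\ge\sigma}\Big(\Delta_i^t\,\mathbb E\{Y_i^t\}+\lambda_i^t\,\mathbb E\{Q_i^t\}\Big). \tag{11}$$

*Moreover, $\mathsf{OPT}^\sigma\le\sum_i\sum_{t\ge\sigma}(s_i^t+C_i\lambda_i^t)$.*

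*Proof:* For $S\in\mathcal F$, let $S^+=\{i\in S:\Delta_i^t\ge0\}$. Assumption 2.1 and (9) give

$$\sum_i\phi_i^t(S)\,[\Delta_i^t]^+\ \le\ \sum_i\phi_i^t(S^+)\,\Delta_i^t\ \le\ \sum_is_i^t. \tag{12}$$

Taking $S=\hat A^t$ gives $\sum_i[s_i^t]^+\le\sum_is_i^t$. Hence every $s_i^t$ is nonnegative, and by (10), so is every $\lambda_i^t$.

The duration of a rental is independent of the event that it begins. Thus the expected revenue is $\sum_{i,t}w_i^t\,\mathbb E\{Y_i^t\}$, and $\mathbb E\{Q_i^u\}=\sum_{\sigma\le t<u}\bar F_i(u-t)\,\mathbb E\{Y_i^t\}$. Substituting the definition of $\Delta_i^t$ gives (11).

Conditioning on the offer in period $t$ and using (12), we get $\sum_i\Delta_i^t\,\mathbb E\{Y_i^t\}\le\sum_is_i^t$. Together with $Q_i^t\le C_i$, this proves the last claim. ■

We turn to the static policy. For each period $t$, draw the choice of the customer from $\hat A^t$ and a duration for the chosen product, whether or not a unit is available. These draws are independent across periods.

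Fix a product and omit its index. We say that period $t$ has a *request reaching* $\tau>t$ if this product is chosen in period $t$ and the drawn duration exceeds $\tau-t$. This event has probability $\theta^{t,\tau}$. For a fixed $\tau\ge\sigma$, let $t_1>t_2>\dots>t_k$ be the periods in $[\sigma,\tau)$ with requests reaching $\tau$, and put $t_0=\tau$. Both $k$ and these periods are random and depend on $\tau$.

Some of these requests may be turned away, because shorter rentals can cause stockouts of their own. The next lemma shows that the charges collected during those stockouts compensate.

**Lemma 4.3 (Sample Path Inequality)** *On every sample path of the static policy,*

$$\mathbb 1_{\{Q^\tau<C\}}+\sum_{j=0}^k\delta_j\,Q^{t_j}\ \ge\ \alpha_C\,(1+Cg_k).$$

*Proof:* Write $\alpha=\alpha_C$. For $1\le j\le k$, let $y_j=1$ if the request in period $t_j$ is served and $y_j=0$ otherwise. Let $B_j=\sum_{\ell>j}y_\ell$.

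The units that are out at the start of period $\tau$ are exactly those held by served requests reaching $\tau$. Hence $Q^\tau=B_0\le C$. A served request with index $\ell>j$ begins before $t_j$ and reaches $\tau$, so $Q^{t_j}\ge B_j$. If $y_j=0$, then $Q^{t_j}=C$. Since $\sum_{j=0}^k\delta_jB_j=\sum_{j=1}^ky_j\,g_{j-1}$, we obtain

$$\sum_{j=0}^k\delta_j\,Q^{t_j}\ \ge\ \sum_{j=1}^ky_j\,g_{j-1}+\sum_{j=1}^k(1-y_j)\,\delta_j\,(C-B_j). \tag{13}$$

All terms on the right side are nonnegative.

First, suppose that $Q^\tau=C$. Then exactly $C$ of the $y_j$ equal one. Because $g_j$ is nondecreasing in $j$, (8) shows that the first sum on the right side of (13) is at least

$$\sum_{\ell=0}^{C-1}g_\ell=\sum_{\ell=0}^{m-1}g_\ell+(C-m)\,g_m=\alpha(1+Cg_m)\ge\alpha(1+Cg_k).$$

Second, suppose that $Q^\tau<C$. Let $n=\min\{k,m\}$, and note that $B_n=0$ unless $k>m$. The first sum on the right side of (13) equals $\sum_{j=1}^ny_j\,g_{j-1}+B_n\,g_m$. For $1\le j\le n$, we have $B_j\le m+B_n$. Since $m\le(1-\alpha)C$, it follows that $C-B_j\ge\alpha C-B_n$. By (8),

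$$(1-y_j)\,\delta_j\,(C-B_j)\ \ge\ (1-y_j)\,g_{j-1}-B_n\,\delta_j .$$

Therefore the right side of (13) is at least

$$\sum_{j=1}^ng_{j-1}+B_n\Big(g_m-\sum_{j=1}^n\delta_j\Big)\ \ge\ \sum_{j=1}^ng_{j-1}\ =\ \alpha(1+Cg_n)-1 .$$

Since $g_n=g_k$ and the indicator equals one, the result follows. ■

**Proof of Theorem 4.1:** Fix a product. For $\sigma\le t<\tau$ and $j\ge1$, the event that $t$ is the period $t_j$ associated with $\tau$ has probability $\theta^{t,\tau}\Pr\{K^{t,\tau}=j-1\}$. This event is determined by the draws in periods $t,\dots,\tau-1$. It is therefore independent of $Q^t$, which is determined by earlier draws.

Multiplying (10) by $\mathbb E\{Q^t\}$ and summing over $t$ gives the first identity below. Summing (10) directly gives the second:

$$\sum_{t\ge\sigma}\lambda^t\,\mathbb E\{Q^t\}=\sum_{\tau\ge\sigma}s^\tau\,\mathbb E\Big\{\sum_{j=0}^k\delta_j\,Q^{t_j}\Big\},\qquad\quad\sum_{t\ge\sigma}\lambda^t=\sum_{\tau\ge\sigma}s^\tau\,\mathbb E\{g_k\}.$$

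Under the static policy, we also have $\Delta^\tau\,\mathbb E\{Y^\tau\}=s^\tau\Pr\{Q^\tau<C\}$. By Lemma 4.3 and $s^\tau\ge0$, the contribution of this product to (11) is

$$\sum_{\tau\ge\sigma}s^\tau\,\mathbb E\Big\{\mathbb 1_{\{Q^\tau<C\}}+\sum_{j=0}^k\delta_j\,Q^{t_j}\Big\}\ \ge\ \alpha_C\sum_{\tau\ge\sigma}s^\tau\big(1+C\,\mathbb E\{g_k\}\big)\ =\ \alpha_C\sum_{t\ge\sigma}(s^t+C\lambda^t).$$

Adding over the products and applying Lemma 4.2 proves the guarantee for the static policy. Its rollout earns at least as much. ■

Theorems 3.1 and 4.1 and Lemma 2.3 give the answer to our question.

**Corollary 4.4 (Value of the Method)** *On instances with $C$ units per product, the best guarantee of a backward rule lies in $\big[\alpha^*-\frac1{2C},\ \alpha^*+\frac{18}C\big]$, both with and without one step of rollout.*

### 4.3 Optimality at Every Inventory Level

For static policies, the recursion is optimal with no error term.

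**Theorem 4.5 (Exact Limit for Static Policies)** *Suppose that a backward rule returns static policies and earns at least $\alpha\,\mathsf{OPT}$ on all instances with two products, $C$ units of each and infinite usage durations. Then $\alpha\le\alpha_C$.*

*Proof:* It suffices to treat $\alpha\in(0,1)$. Fix $h>0$ and a large horizon. Let $\mathcal F=\{\varnothing,\{1\},\{2\}\}$, with no per-period fees. The last customer buys whichever product is offered and pays $1$. The rule must offer her a product, say product 1.

In front of her, we put customers who want only product 1, with fees $h,2h,3h,\dots$ in the order in which they are added. An optimal policy can serve the last customer with product 2. With $j$ customers added, we thus have $\mathsf{OPT}\ge1+C(j+1)h-\eta$, where $\eta=C^2h$.

Let $v_1<v_2<\cdots$ be the marked fees among the added customers. Put $\gamma=\alpha C$ and $b_k=1-\alpha+\eta+v_1+\dots+v_k$. If $k<C$ of the first $j$ added customers are marked, then the policy earns $1+v_1+\dots+v_k$, so the guarantee forces $\gamma(j+1)h\le b_k$. Hence another mark must appear, and

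$$v_{k+1}\le b_k/\gamma,\qquad b_{k+1}\le(1+1/\gamma)\,b_k\qquad(0\le k<C). \tag{14}$$

These bounds also show that a horizon depending only on $\alpha$, $C$ and $h$ is long enough for $C$ marks to appear.

Stop at the $C$-th mark. The last customer now finds product 1 sold out, so $v_1+\dots+v_C\ge\alpha(1+Cv_C)-\eta$. Equivalently, $b_C\ge1+\gamma v_C$. Let $m=\lfloor C-\gamma\rfloor$, so that $C-m-1<\gamma\le C-m$. Using $v_{m+1}\le\dots\le v_C$ and then (14), we get

$$1\ \le\ b_m+v_{m+1}+(C-m-1-\gamma)\,v_C\ \le\ b_m+(C-m-\gamma)\,v_{m+1}\ \le\ \frac{C-m}\gamma\,b_m\ \le\ \frac{1-\alpha+\eta}{1-\alpha}\,H_C(\alpha).$$

Letting $h\to0$ gives $H_C(\alpha)\ge1$, so $\alpha\le\alpha_C$. ■

## 5. Extensions

### 5.1 Repeated Rollout on the Original Policies

One might hope to pass one half by keeping the recursion of RST and applying rollout several times. The next proposition rules this out.

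**Proposition 5.1 (Repeated Rollout)** *For all integers $C\ge1$ and $d\ge0$ and every $\epsilon>0$, there is an instance with $C$ units of one product on which $d$ successive rollout steps, applied to the static or the greedy policy of RST, yield at most $\frac{(1+\epsilon)\,C}{2C-1}\,\mathsf{OPT}$.*

*Proof:* Let $M=C+d$ and $T=M+1$. Take the list $(a_1,\dots,a_M,C)$ with $1+\epsilon>a_1>\dots>a_M>1$. Here the recursion of RST is $\nu^t=\nu^{t+1}+[r^t-\nu^{t+1}]^+/C$ with $\nu^{T+1}=0$, and both policies offer the product when $r^t>\nu^{t+1}$. We have $\nu^T=1$, and backward induction gives $\nu^{t+1}<a_t$ and $\nu^t\le a_t$ for $t\le M$. So every entry is marked.

We claim that after $j$ rollout steps, the policy sells in periods $t,\dots,t+q-1$ whenever it holds $q$ units in period $t$ and $t+q+j\le M+1$. This is true for $j=0$. Assume it for $j$, and let $q\ge1$ and $t+q+j+1\le M+1$. The claim for $j$ applies in period $t+1$ with both $q$ and $q-1$ units. The threshold for the next rollout step is therefore $a_{t+q}<a_t$, so it sells. A sale leaves $t+q$ unchanged, which proves the claim for $j+1$.

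Taking $t=1$, $q=C$ and $j=d$, the revenue is at most $(1+\epsilon)C$. Saving one unit for the last period gives $\mathsf{OPT}\ge2C-1$. ■

### 5.2 Randomized Policies and Arbitrary Computation

The guarantees in RST and in Theorem 4.1 hold from every starting period. For inventory-agnostic policies, this requirement alone forces the limit $\alpha^*$.

**Theorem 5.2 (Limit over All Starting Periods)** *For every $C$, there is a single instance with $C$ units of one product that has the following property. Consider any policy that, when in stock, offers the product in each period with a fixed period-dependent probability, independently across periods. Then, from some starting period $\sigma$ with all units on hand, it earns at most $(\alpha^*+12\,C^{-1/3})\,\mathsf{OPT}^\sigma$.*

*Proof:* Take the list $(p_{8C^2-1},\dots,p_1,C)$ with $p_j=j/C^2$. Let $z_j$ be the probability of offering at fee $p_j$, and let $\alpha$ be the smallest ratio over the starting periods. We may assume that $\alpha>0$. Put $x_j=z_j/C$ and $\epsilon=12\,C^{-1/3}$, and define $W$ as in Lemma 3.3.

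Started at the entry $p_j$, or at the last entry when $j=0$, the policy earns at most $C+C\,W(p_j)$. By (7), inequality (3) holds for all $p<8$. If $\sum_jz_j<C+C^{2/3}$, we apply Lemma 3.3 with $P=8$.

Otherwise, let $N$ be the first index with $Z=z_1+\dots+z_N\ge C+C^{2/3}$, and put $P=p_N$. Then $Z\le C+2C^{2/3}\le3C$, so $\sum_{j\le N}x_j\le1+\epsilon$. Start at the entry $p_N$. A unit survives to the last period only if fewer than $C$ of the $N$ independent offer decisions are positive. By Chebyshev's inequality, this has probability at most $Z/C^{4/3}\le3C^{-1/3}$.

The revenue is thus at most $C\,W(P)+3C^{2/3}$. By (7), inequality (4) holds, and Lemma 3.3 completes the proof. ■

### 5.3 Heterogeneous Customer Types

Theorem 4.1 extends to the model in Section 5.1 of RST. There, an observed type $j$ arrives in period $t$ with probability $p^{t,j}$, independently across periods, and has its own fees, choice model, feasible family and durations. We solve (9) separately for each type, with common charges $\lambda_i^u$, and use (10) with

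$$s_i^t=\sum_jp^{t,j}\,\phi_i^{t,j}(\hat A^{t,j})\,\Delta_i^{t,j},\qquad\theta_i^{t,\tau}=\sum_jp^{t,j}\,\phi_i^{t,j}(\hat A^{t,j})\,\bar F_i^j(\tau-t).$$

Lemma 4.2 holds after splitting the rentals by type. Once the type is included in the draw for each period, the draws remain independent across periods. The proofs of Lemma 4.3 and Theorem 4.1 then go through unchanged.

## 6. Conclusions

A deterministic backward pass that produces an inventory-agnostic policy, followed by one step of rollout, can guarantee $\alpha^*\approx0.5536$ of the optimal revenue in the limit of large inventories, and no more. In this limit, the entire gain over one half is available from a better recursion, and rollout adds nothing to the worst case. Customer choice and random usage durations do not lower the limit.

Several questions remain open. Our improved guarantee is for a static policy and its rollout. For greedy policies with respect to linear approximations computed by a backward rule, we only know that the best guarantee with large inventories lies between $1/2$ and $\alpha^*$. Theorem 3.1 does not cover two or more rollout steps on an arbitrary rule, rollout on randomized policies, or base policies with protection levels. Theorem 5.2 does not cover randomization that is correlated across periods. Finding the exact limits for these classes would show which additions to a backward pass recover the advantage of linear programming.
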